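# Dimension-free bounds on approximate Lyapunov rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlitzky proved that a proper cone in $\mathbb R^n$ admits at most $(n^2-n)/2+1$ independent bilinear complementarity equations. We show that this maximum cannot be raised by accepting equations with small errors. Every larger space of equations contains one whose relative error, measured in an order-unit norm of the cone, exceeds a positive absolute constant. A cone that attains Orlitzky's count with relative error $\varepsilon$ below that constant is within a factor $1+O(\varepsilon)$ of a Lorentz cone. The constants depend on neither the cone nor the dimension $n\ge3$. Examples show that the bound fails at error $1/2$ and that the linear rate is optimal.

## 1 Preliminaries

Rudolf, Noyan, Papp, and Alizadeh [16] proposed counting the bilinear equations that follow from complementary slackness in a cone program. Let $K\subseteq\mathbb R^n$ be a proper cone (closed, convex, pointed, and solid) with dual $K^*$. We assume throughout that $n\ge3$. Put

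$$C(K):=\{(x,s)\in K\times K^*\mid\langle x,s\rangle=0\}.$$

A matrix $L$ is *Lyapunov-like* if the equation $\langle Lx,s\rangle=0$ holds on $C(K)$. These matrices form a space $\mathbf{LL}(K)$, whose dimension $\beta(K)$ is the *Lyapunov rank*. After earlier bounds by Gowda and Tao [5] and by Orlitzky and Gowda [14], Orlitzky [12] proved that

$$\beta(K)\le\beta(\mathcal L^n_+)=\frac{n^2-n}{2}+1,\qquad \mathcal L^n_+:=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}\mid |y|\le t\}.$$

Single bars always denote a Euclidean norm. We write $|T|_2$ and $|T|_{\rm HS}$ for the associated operator and Hilbert–Schmidt norms, and $\rho(T)$ for the spectral radius.

To measure the error of an equation, fix any $\xi\in\operatorname{int}(K)$. It determines a base of $K^*$ and the *order-unit norm*,

$$\Omega:=\{s\in K^*\mid\langle\xi,s\rangle=1\},\qquad \|x\|:=\max_{s\in\Omega}|\langle x,s\rangle|=\min\{t\mid t\xi\pm x\in K\}.$$

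With the usual choices of $\xi$, this is the maximum norm for the orthant and the spectral norm for the semidefinite cone. The *error* of a matrix $L$ is

$$\delta(L):=\max\{|\langle Lx,s\rangle|\;:\;(x,s)\in C(K),\ \|x\|\le1,\ s\in\Omega\}.$$

This seminorm vanishes exactly on $\mathbf{LL}(K)$ and never exceeds the operator norm $\|L\|$. We define the *approximate Lyapunov rank*

$$\beta_\varepsilon(K,\xi):=\max\{\dim V\mid V\subseteq\mathbb R^{n\times n}\text{ is a subspace on which }\delta(L)\le\varepsilon\|L\|\}.$$

Thus $\beta_0=\beta$ and $\beta_1=n^2$, and $\beta_\varepsilon$ is invariant under linear isomorphisms of the pair $(K,\xi)$. The condition must be imposed on the whole subspace, because $\mathbb R^{n\times n}$ has bases arbitrarily close to the identity.

Most of our work takes place in a finite-dimensional real normed space $X$. Its Banach–Mazur distance to Euclidean space, $\lambda(X)$, is the least $\lambda$ such that $|x|\le\|x\|\le\lambda|x|$ for some Euclidean norm. The *numerical radius* of an operator on $X$ is

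$$v(T):=\max\{|g(Tx)|\;:\;x\in X,\ g\in X^*,\ \|x\|=\|g\|=g(x)=1\}.$$

It is a seminorm bounded by $\|T\|$. We call a space of operators *$\varepsilon$-skew* if $v(T)\le\varepsilon\|T\|$ on it. All constants implied by $O(\cdot)$ are absolute.

## 2 Motivation and background results

Orlitzky's bound is attained, so a larger system must contain false equations. A numerical method might tolerate these if their errors were small, and in high dimensions one might hope that they could be. We rule this out. There is an absolute constant $\varepsilon_0>0$ such that

$$\dim V>\frac{n^2-n}{2}+1\quad\Longrightarrow\quad\delta(L)>\varepsilon_0\|L\|\ \text{ for some }L\in V.$$

This is the first half of Theorem 6. The second half says that a cone attaining the bound with error $\varepsilon\le\varepsilon_0$ is within $1+O(\varepsilon)$ of a Lorentz cone. We do not compute $\varepsilon_0$. For spaces of dimension greater than $(n^2+n)/2$, however, Theorem 4 gives the explicit error $1/(2e)$, which is within a factor $e$ of the best possible.

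At $\varepsilon=0$ we recover the theorem of [12] and the uniqueness of its maximizer, which Orlitzky and Barbarino [13] record for symmetric cones. The exact counterpart for normed spaces goes back to Auerbach and Rosenthal [15]; see also [8]. It says that in dimension $m$ the operators with $v(T)=0$ form a space of dimension at most $\binom m2$, with equality only for Euclidean spaces. Theorem 5 is a dimension-free quantitative form of that result. We know of no earlier one, for cones or for norms.

The exact proofs make a compact isotropy group orthogonal. That method is unavailable here. An operator with small numerical radius need not be near one with numerical radius zero [10, Example 5.4], and a nearly Lyapunov-like matrix annihilating $\xi$ may generate an unbounded group. To see the latter, take $K=\mathcal L^n_+$ and $\xi=e_1$, so that $\|(t,y)\|=|t|+|y|$. Then

$$L=\operatorname{diag}(0,N)\quad\text{has}\quad\|L\|=|N|_2,\qquad\delta(L)=\tfrac14|N+N^\top|_2 .$$

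Following the classical triangular truncation example (compare Kahan [9]), let $W$ be the strictly upper triangular $k\times k$ matrix with entries $1/(j-i)$. Let $N=W\otimes J$, where $J$ is a planar quarter-turn. Hilbert's inequality gives $\delta(L)\le\pi/4$, while the all-ones vector gives $\|L\|=|W|_2\ge\log k-1$. So nilpotent matrices annihilating $\xi$ can have arbitrarily small relative error.

Matrices of square zero cannot, and a Borsuk–Ulam argument finds one in every sufficiently large subspace. This gives a bound that is too large by $n-1$. To remove the excess, we show that an extremal normed space is nearly Euclidean on a subspace of small codimension. We then use the Borsuk–Ulam argument again to rotate the remaining directions toward that subspace.

We need the following known results.

**Proposition 1** (Bonsall and Duncan [3], §§3 and 9)**.** *The number $v(T)$ is the least $v$ such that $\|e^{tT}\|\le e^{v|t|}$ for all real $t$.*

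Consequently, the eigenvalues of $T$ have real parts in $[-v(T),v(T)]$, and $v$ does not increase on passing to an invariant subspace or a quotient.

**Theorem 1** (John; see [6], Theorem 1.1)**.** *If the Euclidean unit ball is the largest-volume ellipsoid inside a symmetric convex body in $\mathbb R^m$, then some probability measure on their contact points has second-moment matrix $I/m$. By polarity, the same holds for the smallest-volume enclosing ellipsoid. Moreover, $\lambda(X)\le\sqrt{\dim X}$.*

**Theorem 2** (Ader [1]; Grundbacher and Kobos [6], Theorem 1.2)**.** *Suppose that $|x|\le\|x\|\le\lambda|x|$ with $\lambda=\lambda(X)$. Then there are probability measures $\mu_1$ on $\{|x|=\|x\|=1\}$ and $\mu_2$ on $\{|x|=1,\ \|x\|=\lambda\}$ with the same second-moment matrix.*

**Theorem 3** (Bernstein; see Boas [2], Chapter 11)**.** *If $f$ is entire of exponential type at most $\sigma$ and $|f|\le1$ on $\mathbb R$, then $|f'(0)|\le\sigma$.*

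## 3 Main results

We begin by relating the error to the numerical radius. Put $p(x):=\max_{s\in\Omega}\langle x,s\rangle$. Then $p(x)$ is the least $t$ with $t\xi-x\in K$. If $\bar x$ denotes the class of $x$ in the normed quotient $\mathbb R^n/\mathbb R\xi$, then

$$p(x+t\xi)=p(x)+t,\qquad\|x\|=\max\{p(x),p(-x)\},\qquad\|\bar x\|=\tfrac12\big(p(x)+p(-x)\big).$$

**Lemma 1.** *If $L\xi=0$, then $v(L)\le2\delta(L)$ and $|p(e^Lx)-p(x)|\le(e^{2\delta(L)}-1)\|x\|$ for all $x$.*

*Proof.* Let $y=e^{tL}x$. The function $t\mapsto p(y)$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\langle Ly,s\rangle$, where $s\in\Omega$ attains $p(y)$. The pair $(p(y)\xi-y,s)$ lies in $C(K)$, and its first member has norm at most $2\|y\|$. Since $L\xi=0$, we get $|\frac{d}{dt}p(y)|\le2\delta(L)\|y\|$ almost everywhere.

The same holds for $p(-y)$, so Grönwall's inequality gives $\|y\|\le e^{2\delta(L)|t|}\|x\|$. This proves the first claim, and integrating over $[0,1]$ proves the second. ☐

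The next lemma is akin to the non-immersion theorems for real Grassmannians [7], and we claim no priority for it. Its proof uses the even–odd splitting familiar from the Lanczos process.

**Lemma 2.** *Let $0\ne\xi\in\mathbb R^r$. Every subspace $V\subseteq\mathbb R^{r\times r}$ with $\dim V>\binom{r+1}2$ contains a matrix $L\neq0$ with $L^2=0$ and $L\xi=0$.*

*Proof.* The cases $r\le2$ are trivial. Put $a=\lceil r/2\rceil$, $b=\lfloor r/2\rfloor$, and $N=\binom r2$. Let $\mathcal M$ consist of the pairs $(F,L)$ in which $F$ is an $a$-dimensional subspace and

$$\xi\in F,\qquad\operatorname{im}L\subseteq F\subseteq\ker L,\qquad|L|_{\rm HS}=1/\sqrt2 .$$

This is a sphere bundle over a Grassmannian, hence a closed manifold, of dimension $(a-1)b+ab-1=N-1$. It has the free involution $L\mapsto-L$. The odd map $\Phi(F,L)=L-L^\top$ sends $\mathcal M$ to the unit sphere $S^{N-1}$ of skew-symmetric matrices.

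Suppose that $A\in S^{N-1}$ and that $\xi,A\xi,\dots,A^{r-1}\xi$ are independent. Such $A$ form an open set. It is nonempty, as a tridiagonal matrix in an orthonormal basis starting with $\xi/|\xi|$ shows.

If $\Phi(F,L)=A$, then $A$ maps $F$ into $F^\perp$ and $F^\perp$ into $F$. This forces $F=\operatorname{span}\{\xi,A^2\xi,\dots,A^{2a-2}\xi\}$, and it forces $L$ to equal $A$ on $F^\perp$. Conversely, $A^i\xi\perp A^j\xi$ whenever $i+j$ is odd, so these formulas do define a preimage of $A$. Each such $A$ therefore has exactly one preimage.

By Sard's theorem, the induced map $\mathcal M/\pm\to\mathbb{RP}^{N-1}$ has degree one modulo two. Hence the class $w\in H^1(\mathcal M/\pm;\mathbb Z/2)$ of the double cover satisfies $w^{N-1}\ne0$. If $V$ contained no $L$ occurring in $\mathcal M$, then projecting onto $V^\perp$ and normalizing would give an odd map $\mathcal M\to S^{N-2}$. That would force $w^{N-1}=0$. ☐

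**Theorem 4.** *For every proper cone $K\subseteq\mathbb R^n$ and every $\xi\in\operatorname{int}(K)$,*

$$\beta_\varepsilon(K,\xi)\le\frac{n^2+n}{2}\quad\text{if }\ \varepsilon<\frac1{2e},\qquad\text{whereas}\qquad\beta_{1/2}(K,\xi)\ge n^2-n .$$

*Proof.* A subspace of dimension greater than $(n^2+n)/2$ contains an $L$ with $L^2=0$, $L\xi=0$, and $\|L\|=1$. Since $tL=\sinh(tL)$, Lemma 1 gives $t\le e^{2\delta(L)t}$ for $t>0$. Taking $t=e$ yields $\delta(L)\ge1/(2e)$.

For the second claim, note that $\|x-\xi/2\|\le1/2$ whenever $x\in K$ and $\|x\|\le1$. Thus $\delta(L)\le\|L\|/2$ on the space $\{L\mid L\xi=0\}$. ☐

The following example limits any stability statement. Write $\mathcal L^n_+(\lambda):=\{(t,y)\mid|y|\le\lambda t\}$.

**Proposition 2.** *For $0<\eta\le1$, let $K_\eta:=\{(t,y)\mid|y|+\eta|y_1|\le t\}$. Then $\beta_{3\eta}(K_\eta,e_1)\ge(n^2-n)/2+1$. If $M$ is invertible, $Me_1=e_1$, and $\mathcal L^n_+\subseteq M(K_\eta)\subseteq\mathcal L^n_+(\lambda)$, then $\lambda^2\ge1+\eta/7$.*

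*Proof.* Put $\nu(y)=|y|+\eta|y_1|$ and $\|(t,y)\|_0=|t|+|y|$. Let $f_1,f_2$ be the first two coordinate vectors of $\mathbb R^{n-1}$. The pairs with $x\ne0$ in the definition of $\delta$ have the form

$$x=(\nu(y),y),\qquad s=(1,-y/|y|-\tau f_1),\qquad \nu(y)\le\tfrac12,\quad|\tau|\le\eta .$$

Compare them with the pair $x_0=(|y|,y)$, $s_0=(1,-y/|y|)$ in $C(\mathcal L^n_+)$. For $L\in\mathbf{LL}(\mathcal L^n_+)$,

$$|\langle Lx,s\rangle|\le|\langle Lx,s-s_0\rangle|+|\langle L(x-x_0),s_0\rangle|\le\tfrac32\eta\|L\|_0\le3\eta\|L\|.$$

This proves the first claim. For the second, write $M(0,y)=(\ell(y),By)$. The inclusions give $\ell(y)+|By|/\lambda\le\nu(y)\le\ell(y)+|By|$. Averaging over $\pm y$ gives $|By|/\lambda\le\nu(y)\le|By|$. The parallelogram law for $Bf_1$ and $Bf_2$ now yields

$$\lambda^2\ge\frac{(\sqrt2+\eta)^2}{(1+\eta)^2+1}\ge1+\frac\eta7 .\qquad\square$$

We turn to normed spaces, starting with two estimates of a standard kind.

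**Lemma 3.** *Let $T$ be an operator on $X$.*

*(a) If $\|T\|,\|x\|,\|g\|\le1$ and $g(x)\ge1-\theta$ with $0<\theta\le1$, then $|g(Tx)|\le2\sqrt\theta+2v(T)$.*

*(b) If $v(T)\le\|T\|/10$, then $\|T^3\|\ge\|T\|^3/3$.*

*Proof.* For (a), expand $g(e^{\pm tT}x)$ with $t=\sqrt\theta$ to get $g(x)+t|g(Tx)|-t^2\le e^{tv(T)}\le1+2tv(T)$. For (b), normalize $\|T\|=1$. Taylor's formula

$$\sinh(2T)=2T+\int_0^2\tfrac12(2-t)^2\,T^3\cosh(tT)\,dt$$

gives $2\le e^{1/5}\big(1+\tfrac43\|T^3\|\big)$. ☐

Call a sequence of pairs $(X,V)$ *critical* if $V$ is an $\varepsilon$-skew space of operators on $X$, where

$$m:=\dim X\to\infty,\qquad\varepsilon\to0,\qquad\dim V\ge\tbinom m2 .$$

The next three lemmas concern such a sequence. We suppress its index, use $o(1)$ for quantities tending to zero along it, and discard initial terms as needed.

Choose coordinates in which the largest ellipsoid inside the unit ball of $X$ is the Euclidean ball, and the smallest enclosing ellipsoid is its image under $D=\operatorname{diag}(d_1,\dots,d_m)$. Then $d_i\ge1$ and $|D^{-1}x|\le\|x\|\le|x|$. The Euclidean norm $[T]:=|TD|_{\rm HS}$ on operators dominates both $\|T\|$ and $|T|_{\rm HS}$.

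The first lemma adapts Browder's proof [4] that the norm of a hermitian operator equals its spectral radius.

**Lemma 4.** *Along a critical sequence, $\|T\|\le\rho(T)+o(1)$ uniformly over all $T\in V$ with $[T]\le1$.*

*Proof.* Otherwise, along a subsequence, there are such $T$ with $\|T\|\ge\rho(T)+2\theta$ and $\rho(T)\to\rho_0$, for some fixed $\theta\in(0,1/2]$.

Put $T$ in complex upper triangular Schur form. Cut the indices greedily into consecutive intervals, each as long as possible subject to the strictly upper part of its diagonal block having Hilbert–Schmidt norm at most $\theta$. For each interval except the last, the corresponding rows together have Hilbert–Schmidt norm greater than $\theta$. So there are at most $b:=1+\lfloor\theta^{-2}\rfloor$ intervals.

Write $T=B+N$, with $B$ block diagonal and $N$ strictly block upper triangular. Then $|B|_2\le\rho(T)+\theta$ and $|N|_2\le1$, and every product of these matrices containing $b$ factors $N$ vanishes. Hence

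$$\|T^{j+1}\|\le|T^j|_2\,|TD|_2\le b\Big(\frac{j+1}{\theta}\Big)^{b}(\rho(T)+\theta)^j.\tag{1}$$

Choose unit vectors $x\in X$ and $g\in X^*$ with $g(Tx)=\|T\|$. Since $|g(T^jx)|\le1$, a subsequence of the entire functions $\sum_jg(T^jx)z^j/j!$ converges locally uniformly to some $f$. By (1), $f$ has exponential type at most $\rho_0+\theta$. By Proposition 1, $|f|\le1$ on $\mathbb R$. But $f'(0)\ge\rho_0+2\theta$, contrary to Theorem 3. ☐

**Lemma 5.** *Along a critical sequence, there are coordinate projections $P$ with $\dim\ker P=o(m)$, and positive numbers $\eta=o(1)$, such that*

$$\|Px\|\le|Px|\le(1-\eta)^{-1}\|x\|\qquad\text{for all }x\in X.\tag{2}$$

*Proof.* Theorem 1 supplies independent random vectors $x$ and $g$ in the unit balls of $X$ and $X^*$, with $\mathbb E\,xx^\top=D^2/m$ and $\mathbb E\,gg^\top=I/m$. Thus $\mathbb E\,g(Tx)^2=[T]^2/m^2$ for every $T$. Take a $[\cdot]$-orthonormal basis $(T_i)$ of $V$ and put

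$$Z:=\sum_ig(T_ix)\,T_i,\qquad\kappa:=[Z]^2=g(Zx).$$

Then $\kappa\le\|Z\|\le[Z]$, so $[Z]\le1$. Also $\alpha:=\mathbb E\kappa=\dim V/m^2\ge\frac12-o(1)$.

Consider the quadratic form $q(T):=-\operatorname{tr}(T^2)$. The eigenvalues $\zeta_j$ of $Z$ satisfy $\sum|\zeta_j|^2\le|Z|_{\rm HS}^2\le\kappa$. Their real parts are at most $\varepsilon$ in absolute value, and the nonreal ones come in conjugate pairs. By Lemma 4,

$$q(Z)+\kappa\ \ge\ 2\sum_j(\operatorname{Im}\zeta_j)^2\ \ge\ 4\big(\rho(Z)^2-\varepsilon^2\big)\ \ge\ 4\kappa^2-o(1).$$

Taking expectations gives

$$\frac1{m^2}\sum_iq(T_i)=\mathbb E\,q(Z)\ge4\alpha^2-\alpha-o(1)\ge\tfrac12-o(1).$$

In the orthonormal coordinates $S=TD$, we have $q=-\sum_{i,j}S_{ij}S_{ji}/(d_id_j)$. The positive eigenvalues of $q$ are therefore the numbers $1/(d_id_j)$ with $i<j$, and so

$$\sum_iq(T_i)\le\sum_{i<j}\frac1{d_id_j}\le\frac12\Big(\sum_i\frac1{d_i}\Big)^2 .$$

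The two estimates show that $\frac1m\sum_i(1-1/d_i)\le\eta^2$ for some positive $\eta=o(1)$. Let $P$ project onto the coordinates with $1/d_i\ge1-\eta$. At most $\eta m$ coordinates are omitted, and $(1-\eta)|Px|\le|D^{-1}x|\le\|x\|$. ☐

Since we must detect even one surplus equation, we cannot ignore $\ker P$.

**Lemma 6.** *Along a critical sequence, $\lambda(X)$ is bounded.*

*Proof.* Put $H=\operatorname{im}P$ and $Y=\ker P$, of dimensions $h$ and $d=o(h)$. By (2), it suffices to show that eventually $\lambda(Y)\le3$. Suppose that this fails along a subsequence, and choose a subspace $E\subseteq Y$ of least dimension $k$ with $\lambda(E)>3$.

Take unit vectors $y_*\in E$ and $g_*\in E^*$ with $g_*(y_*)=1$. By minimality, $\ker g_*$ has a Euclidean norm with $\|y\|\le|y|_0\le3\|y\|$. The formula $|y|_E^2:=2|y-g_*(y)y_*|_0^2+2g_*(y)^2$ then defines a Euclidean norm on $E$ with

$$\|y\|\le|y|_E\le9\|y\|.$$

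We will use an element of $V$ to construct a better one.

*Step 1: a linear space of embeddings of $E$ into $H$.* Put $\theta=((d+1)/h)^{1/4}=o(1)$. Take norming functionals for a $\theta$-net of the unit sphere of $(E,\|\cdot\|)$. This gives a set $\mathcal G$ of at most $(3/\theta)^d$ unit functionals on $X$ such that every unit $y\in E$ has $g(y)\ge1-\theta$ for some $g\in\mathcal G$. We claim that there are operators $R_a:E\to H$, depending linearly on $a\in\mathbb R^{d+1}$, with

$$\tfrac12|a||y|_E\le|R_ay|\le2|a||y|_E,\qquad|g(R_ay)|\le\theta|a||y|_E\quad(g\in\mathcal G).\tag{3}$$

We use the net argument from Milman's proof of Dvoretzky's theorem [11]. Let $R_a=\sum a_iG_i$, where the $G_i$ have independent $N(0,1/h)$ entries in orthonormal bases. For $|a|=|y|_E=1$, the vector $R_ay$ has law $N(0,I_H/h)$. Each $g\in\mathcal G$ has Euclidean norm at most one on $H$. The Gaussian tail bounds give, with an absolute $c_0>0$,

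$$\Pr\big(\big||R_ay|-1\big|>\tfrac1{10}\big)\le2e^{-c_0h},\qquad\Pr\big(|g(R_ay)|>\tfrac\theta2\big)\le2e^{-\theta^2h/8}.$$

The two Euclidean spheres have $\frac1{20}$-nets of at most $41^{d+1}$ points each. Since $(d+1)\log(3/\theta)=o(\theta^2h)$, some outcome avoids all these events for all net points and all $g\in\mathcal G$. The norm of a bilinear map is at most $10/9$ times its maximum on the nets. This gives the upper bounds in (3). The lower bound follows because $\frac9{10}-\frac1{10}\cdot\frac{11}9>\frac12$.

*Step 2: an element of $V$ extending one of them.* Put $X'=H\oplus E$ and $r=\dim(X/X')=d-k$. Let $W$ consist of the $T\in V$ such that

- $T(X')\subseteq X'$;
- $S_H:=PT|_H$ is symmetric for $|\cdot|$;
- $S_E:=(I-P)T|_E$ is symmetric for $|\cdot|_E$;
- $PT|_E=R_a$ for some $a$.

The number of linear conditions imposed is

$$(h+k)r+\tbinom h2+\tbinom k2+(hk-d-1)=\tbinom m2-\tbinom r2-d-1 .$$

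Hence $\dim W\ge\binom r2+d+1>\binom{r+1}2$. Each $T\in W$ induces an operator on $X/X'$. Either some nonzero $T$ induces zero, or Lemma 2 applies to the space of induced operators. In both cases there is a $T\in W$ with $\|T\|=1$ and $T^2(X)\subseteq X'$. By Lemma 3(b),

$$\|T|_{X'}\|\ge\|T^3\|\ge\tfrac13 .$$

*Step 3: the diagonal blocks are small.* Let $S_Hu=\tau u$, where $\|u\|=1$ and $|\tau|=\rho(S_H)$. By (2), the functional $g(x)=(1-\eta)\langle Px,u\rangle/|u|^2$ has norm at most one. It satisfies $g(u)=1-\eta$ and $g(Tu)=(1-\eta)\tau$. Lemma 3(a) gives $\tau=o(1)$, and therefore $\|S_H\|=o(1)$.

Next let $S_Ey=\tau y$, where $\|y\|=1$ and $|\tau|=\rho(S_E)$. Choose $g\in\mathcal G$ with $g(y)\ge1-\theta$. Then $g(Ty)=\tau g(y)+g(R_ay)$. By (2) and (3),

$$|g(R_ay)|\le2\theta|R_ay|=2\theta|PTy|=o(1).$$

Lemma 3(a) again gives $\tau=o(1)$, so $\|S_E\|\le9|\tau|=o(1)$.

Let $U$ be the operator on $X'$ obtained from $T|_{X'}$ by deleting these two blocks. It maps $H$ into $E$, and it equals $R_a$ on $E$. Moreover, $v(U)=o(1)$ and $\frac14\le\|U\|\le2$. By (3), $\|U^2\|=O(|a|)$, while Lemma 3(b) bounds $\|U^3\|$ away from zero. Thus $|a|$ is bounded away from zero, and (2) and (3) give an absolute $c>0$ with

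$$\|Uy\|\ge c\|y\|\qquad(y\in E).\tag{4}$$

*Step 4: averaging along the flow.* The operator $\cosh(tU)$ preserves $E$, and $\sinh(tU)$ maps $E$ into $H$. Both have norm at most $1+o(1)$ for bounded $t$. Put $t_0=10/c$ and define a quadratic form on $E$ by

$$\nu(y)^2:=\frac1{t_0}\int_0^{t_0}|\sinh(tU)y|^2\,dt .$$

By (2), $\nu(y)\le(1+o(1))\|y\|$. For a lower bound, consider $z:=\frac1{t_0}\int_0^{t_0}\cosh(2tU)y\,dt\in E$. Since $Uz=\sinh(2t_0U)y/(2t_0)$, inequality (4) gives $\|z\|\le\|y\|/10$. The identity $\cosh(2tU)=I+2\sinh(tU)^2$ now shows that

$$\tfrac9{10}\|y\|\le\|z-y\|\le\frac2{t_0}\int_0^{t_0}\|\sinh(tU)^2y\|\,dt\le(2+o(1))\,\nu(y).$$

Hence $\lambda(E)\le20/9+o(1)$, contradicting $\lambda(E)>3$. ☐

A bounded distance from Euclidean space can now be improved to a nearly isometric one.

**Theorem 5.** *There is an absolute $\varepsilon_1>0$ with the following property. Let $X$ be a real normed space of dimension $m\ge2$, and let $V$ be an $\varepsilon$-skew space of operators on $X$ with $0\le\varepsilon\le\varepsilon_1$ and $\dim V\ge\binom m2$. Then $\dim V=\binom m2$, and $X$ has a Euclidean norm with*

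$$|x|\le\|x\|\le(1+O(\varepsilon))|x|.$$

*For every rotation $Q$ of that norm, some $T\in V$ satisfies $\|T\|=O(1)$ and $\|e^T-Q\|=O(\varepsilon)$.*

*Proof.* There are absolute constants $\varepsilon_1>0$ and $\Lambda$ for which the hypotheses imply $\lambda:=\lambda(X)\le\Lambda$. Otherwise there would be examples with $\varepsilon\to0$ and $\lambda\to\infty$. Since $m\ge\lambda^2$, they would form a critical sequence, contrary to Lemma 6. We may assume that $\varepsilon_1\Lambda\le\frac12$.

Fix a Euclidean norm with $|x|\le\|x\|\le\lambda|x|$, and split $T\in V$ into its skew-symmetric and symmetric parts, $T=A+S$. The eigenvalues of $S$ are real, so

$$\|S\|\le\Lambda\rho(S)\le\Lambda v(S)\le\Lambda\big(\varepsilon\|T\|+\|A\|\big).$$

It follows that $\|T\|\le2(1+\Lambda)\|A\|$. Thus $T\mapsto A$ is injective. Hence $\dim V=\binom m2$, and every skew-symmetric $A$ occurs.

Write a given rotation as $Q=e^A$ with $A$ skew-symmetric and $|A|_2\le\pi$. Take the corresponding $T=A+S\in V$, so that $\|T\|=O(1)$. For $0\le t\le1$, put $\gamma_t=e^{tT}$. Then $\|\gamma_t^{\pm1}\|\le1+O(\varepsilon)$.

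Let $\mu_1,\mu_2$ be as in Theorem 2. On the support of $\mu_1$ we have $|\gamma_tx|\le1+O(\varepsilon)$. If $x$ is in the support of $\mu_2$, then the unit ball of $X$ touches the inscribed ball of radius $1/\lambda$ at $x/\lambda$, so the dual norm of $x$ is $\|x\|_*=1/\lambda$. Hence $|\gamma_t^{-\top}x|\le\lambda\|\gamma_t^{-\top}x\|_*\le1+O(\varepsilon)$ there. The measures have equal second moments, so for both $i=1,2$,

$$\int|\gamma_tx|^2\,d\mu_i\le1+O(\varepsilon),\qquad\int|\gamma_t^{-\top}x|^2\,d\mu_i\le1+O(\varepsilon).\tag{5}$$

Put $w_t=\gamma_tx-\gamma_t^{-\top}x$ and $u_t=\frac12(\gamma_tx+\gamma_t^{-\top}x)$. Since $\langle\gamma_tx,\gamma_t^{-\top}x\rangle=1$, (5) gives $\int|w_t|^2d\mu_i=O(\varepsilon)$. Differentiation gives $u_t'=Au_t+\frac12Sw_t$, whence

$$\gamma_1x-Qx=\tfrac12w_1+\tfrac12\int_0^1e^{(1-t)A}Sw_t\,dt\qquad\text{and}\qquad\int|\gamma_1x-Qx|\,d\mu_i=O(\sqrt\varepsilon).\tag{6}$$

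Let $\varphi(z)=\|z\|-|z|$. Wherever $\|\cdot\|$ has a gradient $g$, we have $|g|\le\lambda$ and $\langle g,z/|z|\rangle\ge1$. So $\varphi$ is Lipschitz with constant $\sqrt{\lambda^2-1}$. From (5) and the inequality $|\gamma_1x|+|\gamma_1^{-\top}x|\ge2$ for $|x|=1$, we get $\int|\gamma_1x|\,d\mu_i=1+O(\varepsilon)$. Therefore

$$\int\varphi(\gamma_1x)\,d\mu_1=O(\varepsilon),\qquad\int\varphi(\gamma_1x)\,d\mu_2=\lambda-1+O(\varepsilon).$$

Combining this with (6) gives

$$\int\varphi(Qx)\,d\mu_2-\int\varphi(Qx)\,d\mu_1\ \ge\ \lambda-1-O(\varepsilon)-O\big(\sqrt{(\lambda-1)\varepsilon}\big).$$

Rotations act transitively on the sphere, so the left side has Haar average zero over $Q$. We conclude that $\lambda-1=O(\varepsilon)$.

All singular values of $\gamma_t$ are now $1+O(\varepsilon)$. Comparing the exponential series of $T$ and $-T^\top$, which differ by $2S$, gives

$$2t|S|_2\big(2-e^{t|T|_2}\big)\le|\gamma_t-\gamma_t^{-\top}|_2=O(\varepsilon).$$

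Taking $t$ to be a small absolute constant shows that $|S|_2=O(\varepsilon)$. Hence $\|e^T-Q\|=O(\varepsilon)$. ☐

It remains to return to cones.

**Theorem 6.** *There are absolute constants $\varepsilon_0,c_1>0$ such that the following holds for every $n\ge3$, every proper cone $K\subseteq\mathbb R^n$, every $\xi\in\operatorname{int}(K)$, and every $0\le\varepsilon\le\varepsilon_0$:*

$$\beta_\varepsilon(K,\xi)\le\frac{n^2-n}2+1 .$$

*If equality holds, then some invertible $M$ satisfies $M\xi=e_1$ and*

$$\mathcal L^n_+\subseteq M(K)\subseteq\mathcal L^n_+(1+c_1\varepsilon).$$

*The bound is attained by $\mathcal L^n_+$, and it fails for every cone at $\varepsilon=1/2$. In no dimension $n\ge3$ can $c_1\varepsilon$ be replaced by $o(\varepsilon)$.*

*Proof.* Take $\varepsilon_0\le\min\{1/20,\varepsilon_1/6\}$. Suppose that $\delta(L)\le\varepsilon\|L\|$ on a subspace $V$ with $\dim V\ge\binom n2+1$. Then $V_0:=\{L\in V\mid L\xi=0\}$ satisfies

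$$\dim V_0\ge\dim V-n\ge\tbinom{n-1}2 .\tag{7}$$

Each $L\in V_0$ induces an operator $\bar L$ on $X:=\mathbb R^n/\mathbb R\xi$. Since $\|Ly\|\le\|L\|\|\bar y\|$, we have $\|L^3\|\le\|L\|^2\|\bar L\|$. Lemmas 1 and 3(b) give

$$\|\bar L\|\ge\tfrac13\|L\|,\qquad v(\bar L)\le2\delta(L)\le6\varepsilon\|\bar L\|.$$

So $L\mapsto\bar L$ is injective, and its image is $6\varepsilon$-skew. Theorem 5 forces equality throughout (7), which proves the bound.

For the inclusions, fix $s_0\in\Omega$ and identify $X$ with the hyperplane $s_0^\perp$, carrying the Euclidean norm of Theorem 5. On this hyperplane $p\ge0$, so $\|x\|\le2\|\bar x\|=O(|x|)$, and $p$ is $O(1)$-Lipschitz.

Given a rotation $Q$, choose $L\in V_0$ with $\|L\|=O(1)$ and $\|e^{\bar L}-Q\|=O(\varepsilon)$. For $x\in X$ we have $e^Lx=e^{\bar L}x+\ell_Q(x)\xi$, where $\ell_Q$ is linear. By Lemma 1, there is an absolute $c_2$ with

$$|p(x)-\ell_Q(x)-p(Qx)|\le c_2\varepsilon|x|\qquad(x\in X).$$

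The continuous functions on the Euclidean unit sphere that lie uniformly within $c_2\varepsilon$ of $p-\ell$, for some linear $\ell$, form a closed convex set. It contains every $p\circ Q$, and hence their Haar average. That average is a constant $\kappa$, equal to the spherical mean of $\|\bar x\|$, so $\kappa\ge1$. Thus some linear $\ell$ satisfies

$$\big|p(x)-\ell(x)-\kappa|x|\big|\le c_2\varepsilon|x|\qquad(x\in X).$$

Now $t\xi+x\in K$ if and only if $t\ge p(-x)$. In orthonormal coordinates on $X$, the map $M(t\xi+x):=\big(t+\ell(x),(\kappa+c_2\varepsilon)x\big)$ therefore satisfies

$$\mathcal L^n_+\subseteq M(K)\subseteq\mathcal L^n_+\Big(\frac{\kappa+c_2\varepsilon}{\kappa-c_2\varepsilon}\Big)\subseteq\mathcal L^n_+(1+4c_2\varepsilon),$$

provided that $\varepsilon_0$ is also chosen so that $c_2\varepsilon_0\le1/2$.

The Lorentz cone attains the bound because $\beta_\varepsilon\ge\beta$. The failure at $\varepsilon=1/2$ follows from Theorem 4, and the optimality of the linear rate follows from Proposition 2. ☐

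## References

[1] O. B. Ader. *An affine invariant of convex regions*. Duke Mathematical Journal, 4:291–299, 1938.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] F. F. Bonsall and J. Duncan. *Numerical Ranges of Operators on Normed Spaces and of Elements of Normed Algebras*. Cambridge University Press, 1971.

[4] A. Browder. *On Bernstein's inequality and the norm of Hermitian operators*. American Mathematical Monthly, 78:871–873, 1971.

[5] M. S. Gowda and J. Tao. *On the bilinearity rank of a proper cone and Lyapunov-like transformations*. Mathematical Programming, 147:155–170, 2014.

[6] F. Grundbacher and T. Kobos. *On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids*. arXiv:2407.08829.

[7] H. Hiller and R. E. Stong. *Immersion dimension for real Grassmannians*. Mathematische Annalen, 255:361–367, 1981.

[8] V. Kadets, M. Martín, and R. Payá. *Recent progress and open questions on the numerical index of Banach spaces*. arXiv:math/0605781.

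[9] W. Kahan. *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*. Proceedings of the American Mathematical Society, 39:235–241, 1973.

[10] S. K. Kim, H. J. Lee, M. Martín, and J. Merí. *On a second numerical index for Banach spaces*. arXiv:1604.06198.

[11] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, vol. 1200 of Lecture Notes in Mathematics. Springer, 1986.

[12] M. Orlitzky. *Tight bounds on Lyapunov rank*. 2021.

[13] M. Orlitzky and G. Barbarino. *The uniqueness of Lyapunov rank among symmetric cones*. arXiv:2503.06143.

[14] M. Orlitzky and M. S. Gowda. *An improved bound for the Lyapunov rank of a proper cone*. Optimization Letters, 10:11–17, 2016.

[15] H. Rosenthal. *The Lie algebra of a Banach space*. In Banach Spaces, vol. 1166 of Lecture Notes in Mathematics, 129–157. Springer, 1985.

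[16] G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh. *Bilinear optimality constraints for the cone of positive polynomials*. Mathematical Programming, 129:5–31, 2011.
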